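# UNBOUNDED GAPS IN THE STEEPEST-DESCENT METHOD FOR COMMON ZEROS OF ACCRETIVE OPERATORS, AND A SQUARE-ROOT THRESHOLD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which orders the resolvents of $N$ $m$-accretive operators with a common zero may be applied in the hybrid steepest-descent method. The space is uniformly convex with a uniformly Gâteaux differentiable norm, the resolvent and relaxation parameters are bounded away from zero, and the steps satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. For two operators, for linear operators, and in finite dimension, we characterize the orders that guarantee strong convergence. For general operators and nonincreasing steps, we give a sufficient bound on the gaps between uses of an operator. In Hilbert spaces and in $L_p$, $1<p<\infty$, it allows gaps $O(\lambda_n^{-1/2})$. In an infinite-dimensional Hilbert space, with $N\ge3$ and $\lambda_n=n^{-a}$, $0<a\le1$, this is exact: a nondecreasing bound $g_n$ on the gaps guarantees strong convergence if and only if $g_n=O(n^{a/2})$.

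**Keywords.** Accretive operator; Asymptotic center; Control sequence; Steepest-descent method; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H06, 47H09, 47J25.

## 1. INTRODUCTION

Let $E$ be a real smooth Banach space with normalized duality mapping $j$. Let $A_1,\dots,A_N$ be $m$-accretive operators on $E$ with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. Given $F:E\to E$, the problem $\mathrm{VI}^*(F,S)$ asks for $x^*\in S$ such that
$$\langle Fx^*,j(x^*-v)\rangle\le0\qquad\text{for all }v\in S.\tag{1.1}$$

The hybrid steepest-descent method of Yamada [18], which extends the iterations of Halpern [9] and Bauschke [2], alternates a step toward one of the constraints with a short step along $-F$. Ceng, Ansari and Yao [6] adapted it to one accretive operator in a Banach space. Tuyen and Trang [16] treated finite families and removed all conditions on the variation of the parameters.

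**Theorem 1.1.** [16, Theorem 3.1] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $F$ be $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive with $\eta+\kappa>1$. In the $k$th round, apply relaxed resolvents of $A_1,\dots,A_N$ in turn and then $I-\lambda_kF$, where $\lambda_k\in(0,1)$. Suppose that the resolvent parameters are bounded away from $0$ and the relaxation parameters from $0$ and $1$. If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then the iterates converge strongly to the solution of (1.1).*

They also proved convergence when all the resolvents are computed in each round and the largest move is selected. In both algorithms every operator is consulted in every round. This leaves the question of how long an operator may be neglected.

To our knowledge, the available theorems for general operators in a prescribed order require bounded gaps; see Hirstoaga [10] and Cegielski and Zalas [5]. Unbounded gaps have been studied for products without the descent step [1, 4, 7, 8, 15]. Such products may diverge in norm [11, 12], which is the defect that the descent step is meant to repair.

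In this paper, one resolvent and one descent step are used at each iteration, under the assumptions on $E$ and $F$ in Theorem 1.1. For the classical steps $\lambda_n=1/n$, the results read as follows.

- For two operators, for linear operators, or in finite dimension, gaps $o(n)$ suffice. Theorem 3.1 gives an exact criterion for general steps.
- For any finite family in a Hilbert space or in $L_p$, $1<p<\infty$, gaps $O(\sqrt n)$ suffice. Corollary 3.1 gives an unbounded admissible gap in every space covered by Theorem 1.1.
- For three or more operators in an infinite-dimensional Hilbert space, every nondecreasing bound that is not $O(\sqrt n)$ permits divergence (Theorem 5.1).

We do not prove that our bound is optimal outside Hilbert spaces.

At the critical order $\sqrt n$, the usual estimates no longer show that the iterates are approximate common zeros. We show instead that their asymptotic centers are common zeros almost everywhere with respect to a limit measure. Several ingredients have earlier sources. Asymptotic centers were used to prove strong convergence by Reich [14]. Bounding the length of a sweep by the decrease in distance is the idea behind Tseng's quasi-cyclic orders [15]. The three cases of Theorem 3.1 adapt arguments for unrestricted products from [8], [4] and [1, 7], respectively. The counterexample borrows from Hundal [11] the idea of moving ever more slowly along successive quarter circles.

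Section 3 contains the convergence theorems, Section 4 gives applications, and Section 5 contains the counterexample.

## 2. PRELIMINARIES

All spaces are real and have dimension at least two. An operator $A$ on a smooth space $E$ is accretive if $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. It is $m$-accretive if, in addition, $I+rA$ is onto for every $r>0$. Then $J_r^A=(I+rA)^{-1}$ is nonexpansive and its fixed point set is $A^{-1}0$. We call $A$ linear if its graph is a linear subspace.

For $\eta,\kappa\in(0,1)$, a mapping $F$ is $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive if
$$\eta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\kappa\|(I-F)x-(I-F)y\|^2.$$

The norm is uniformly Gâteaux differentiable if, for each $h$, the quotient $(\|x+sh\|^2-\|x\|^2)/s$ tends to $2\langle h,j(x)\rangle$ as $s\to0$, uniformly for $x$ in bounded sets. The modulus of convexity is
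$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},$$
and $E$ is uniformly convex if $\delta_E>0$ on $(0,2]$. We put
$$\omega_E=\max\{\delta_E,\delta_{E^*}\}.$$

We use the following standard facts (see [13, Section 1.e] for the moduli). The quotient $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing, and $\delta_E(\varepsilon)\le\varepsilon^2/4$. In Hilbert spaces and in $L_p$, $1<p\le2$, one has $\delta_E(\varepsilon)\ge c\varepsilon^2$. Hence $\omega_E(\varepsilon)\ge c\varepsilon^2$ in every $L_p$ with $1<p<\infty$. If $E$ is smooth and uniformly convex, then $j$ is a strictly monotone bijection and $j^{-1}$ is uniformly continuous on bounded sets.

**Lemma 2.1.** ([6]; see [16, Proposition 1.1, Lemmas 2.2 and 2.4]) *Let $E$ and $F$ be as in Theorem 1.1.*

a) *There is $\gamma\in(0,1)$ such that $I-tF$ is $(1-\gamma t)$-Lipschitz for all $t\in[0,1]$.*

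b) *If $S\neq\emptyset$ is the fixed point set of a nonexpansive mapping of $E$, then (1.1) has exactly one solution.*

c) *If $A$ is $m$-accretive and $s\ge r>0$, then $\|x-J_r^Ax\|\le2\|x-J_s^Ax\|$.*

Part b) applies to a nonempty common fixed point set of finitely many nonexpansive mappings. By strict convexity, this set is the fixed point set of their average.

**Lemma 2.2.** *Let $E$ be smooth and $\|z\|\le\|a\|\le L$. Suppose that $\|a\|-\|z\|\le e$ and $\langle a-z,j(z)\rangle\ge-e\|z\|$. Then*
$$\delta_E\big(\|a-z\|/L\big)\le\frac{3e}{2L},\qquad\delta_{E^*}\big(\|j(a)-j(z)\|/L\big)\le\frac{3e}{2L}.$$

*Proof.* We may assume $a\neq0$. Testing $a+z$ against $j(z)$ gives $\|a+z\|\ge2\|z\|-e\ge2\|a\|-3e$; this also holds if $z=0$. Testing $j(a)+j(z)$ against $a$ gives
$$\|a\|\,\|j(a)+j(z)\|\ge\|a\|^2+\|z\|^2-e\|z\|\ge\|a\|(2\|a\|-3e).$$
Both assertions follow for $L=\|a\|$. They follow for larger $L$ because $\delta(\varepsilon)/\varepsilon$ is nondecreasing. □

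Fix $M>0$ and put $\tau_x(v)=\|x-v\|^2$. Let $\mathcal T$ be the closure of $\{\tau_x:\|x\|\le M\}$ under pointwise convergence. Its elements are called *types*.

**Lemma 2.3.** *Let $E$ be separable and uniformly convex with a uniformly Gâteaux differentiable norm. Then $\mathcal T$ is compact and metrizable, and its members are equi-Lipschitz on bounded sets. Moreover:*

a) *Each type $\tau$ has a unique minimizer $c(\tau)$, called its center, and $\|c(\tau)\|\le2M$. The function $\rho(\tau)=\min\tau$ is bounded and upper semicontinuous. There is a continuous strictly increasing $\psi$, with $\psi(0)=0$, such that*
$$\tau(v)\ge\rho(\tau)+\psi(\|v-c(\tau)\|)\qquad(\tau\in\mathcal T,\ \|v\|\le2M).\tag{2.1}$$

b) *If $\tau_{z_\nu}\to\tau$, $R$ is nonexpansive and $\|z_\nu-Rz_\nu\|\to0$, then $\tau\circ R\le\tau$ and $Rc(\tau)=c(\tau)$.*

c) *Types are Gâteaux differentiable. For fixed $h$, the derivative $\tau'(v)h$ is continuous in $\tau$, and it is continuous in $v$ uniformly in $\tau$.*

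*Proof.* The functions $\tau_x$ are equibounded and equi-Lipschitz on bounded sets, which gives the first assertion.

A type is convex and continuous, and $\tau(v)\ge(\|v\|-M)^2>\tau(0)$ for $\|v\|>2M$. So it has minimizers, and they lie in the ball of radius $2M$. By Xu's inequality [17], there is a function $\psi$ as above such that
$$\|(x+y)/2\|^2\le\tfrac12\big(\|x\|^2+\|y\|^2-\psi(\|x-y\|)\big)\qquad(\|x\|,\|y\|\le3M).$$
Evaluating $\tau$ at the midpoint of $v$ and a minimizer gives (2.1) and uniqueness. Also, $\rho$ is an infimum of continuous functions of $\tau$.

Part b) follows from $\|z_\nu-Rv\|\le\|z_\nu-Rz_\nu\|+\|z_\nu-v\|$ and uniqueness of the center.

Finally, $(\tau(v+sh)-\tau(v))/s$ converges as $s\to0$, uniformly for $\tau\in\mathcal T$ and bounded $v$. Each such quotient has the continuity properties in c), so the limit has them too. The limit is bounded and linear in $h$ because this holds for every $\tau_x$. □

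## 3. MAIN RESULTS

Throughout this section, $E$ and $F$ are as in Theorem 1.1, $N\ge2$, and the operators $A_i$ are $m$-accretive. We write $Z_i=A_i^{-1}0$, assume $S=\bigcap_iZ_i\ne\emptyset$, and let $x^*$ be the solution of (1.1).

**Algorithm 3.1.** Given $x_1\in E$ and an *order* $\{i_n\}\subset\{1,\dots,N\}$, put
$$y_n=(1-\beta_n)x_n+\beta_nJ^{A_{i_n}}_{r_n}x_n,\qquad x_{n+1}=(I-\lambda_nF)y_n.\tag{3.1}$$

We always assume:

C1) $\lambda_n\in[0,1]$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;

C2) $r_n\ge r>0$ and $0<\alpha\le\beta_n\le1$.

A *division into sweeps* is a sequence $1=n_1<n_2<\cdots$ such that every index $1,\dots,N$ occurs among the $i_n$ with $n\in B_k=[n_k,n_{k+1})$. The length and weight of the $k$th sweep are
$$m_k=n_{k+1}-n_k,\qquad\Lambda_k=\sum_{n\in B_k}\lambda_n.$$
The order has *gaps at most $g_n$* if, for every $n$, all indices occur among $i_n,\dots,i_{n+g_n-1}$.

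### 3.1. Asymptotic centers of the iterates

By Lemma 2.1,
$$\|x_{n+1}-x^*\|\le(1-\gamma\lambda_n)\|x_n-x^*\|+\lambda_n\|Fx^*\|.$$
So we can fix $M>0$ that bounds $\|x^*\|$, $\|x_n\|$, $\|y_n\|$ and $\|Fy_n\|$. Put $R_i=J_r^{A_i}$ and $d_n=\|x_n-x^*\|-\|y_n-x^*\|\ge0$. Then
$$\|x_n-R_{i_n}x_n\|\le(2/\alpha)\|x_n-y_n\|,\tag{3.2}$$
$$\|x_{n+1}-v\|\le\|x_n-v\|+M\lambda_n\qquad(v\in Z_{i_n}),\tag{3.3}$$
$$\sum_{a\le n<b}d_n\le\|x_a-x^*\|-\|x_b-x^*\|+M\sum_{a\le n<b}\lambda_n.\tag{3.4}$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle$ gives, for $v\in S$,
$$\|x_{n+1}-v\|^2\le(1-\gamma\lambda_n)\|x_n-v\|^2+2\lambda_n\langle Fv,j(v-x_{n+1})\rangle.\tag{3.5}$$

Write $J$ for the resolvent in (3.1). Accretivity gives $\langle x_n-Jx_n,j(Jx_n-x^*)\rangle\ge0$. Since $y_n=Jx_n+(1-\beta_n)(x_n-Jx_n)$ and $j$ is monotone, also $\langle x_n-Jx_n,j(y_n-x^*)\rangle\ge0$. We use only the weaker inequality
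$$\langle x_n-y_n,j(y_n-x^*)\rangle\ge-\alpha^{-1}d_n\|y_n-x^*\|.\tag{3.6}$$

We may assume that $E$ is separable. Indeed, the proofs involve only $F$ and countably many resolvents, and some separable closed subspace containing $x_1$ and $x^*$ is invariant under all of them. Passing to a subspace does not decrease $\delta_E$ or $\delta_{E^*}$.

Call a sequence of integer intervals $[a_\nu,b_\nu]$ *quiet* if $\sum_{n=a_\nu}^{b_\nu}(\lambda_n+d_n)\to0$. By (3.6), Lemma 2.2 and (3.2), both $\|x_{n+1}-x_n\|$ and $\|x_n-R_{i_n}x_n\|$ then tend to zero uniformly on these intervals.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *position* is a sequence $\pi=(\pi_\nu)$ with $\pi_\nu\in[a_\nu,b_\nu]$. Statements about positions are understood to hold for a set of $\nu$ in $\mathcal U$. A position has the type $\tau_\pi=\lim_{\mathcal U}\tau_{x_{\pi_\nu}}$ and the index $i(\pi)=\lim_{\mathcal U}i_{\pi_\nu}$. On quiet intervals, Lemma 2.3 b) and (3.3) give:

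(Q1) $\tau_\pi\circ R_{i(\pi)}\le\tau_\pi$ and $c(\tau_\pi)\in Z_{i(\pi)}$.

(Q2) If $\pi\le\pi'$ and $v\in Z_i$ for every index $i$ occurring in $[\pi,\pi')$, then $\tau_{\pi'}(v)\le\tau_\pi(v)$.

**Lemma 3.1.** *Let $[a_\nu,b_\nu]$ be quiet, and let $\sigma,\sigma'$ be the types of the first and last positions. Suppose that, for every $\varepsilon>0$, the sets $\{x_n:a_\nu\le n\le b_\nu\}$ have $\varepsilon$-nets of bounded cardinality. Then $\rho(\sigma')\le\rho(\tau_\pi)$ for every position $\pi$. If all indices occur in the intervals and $\rho(\sigma')=\rho(\sigma)$, then $c(\sigma)\in S$.*

*Proof.* For $v\notin S$, put $d(v)=\min\{\operatorname{dist}(v,Z_i):v\notin Z_i\}>0$. For $v\in S$, put $d(v)=1$.

Let $\pi$ be a position and $\|v\|\le2M$. If $v\in Z_i$ for every index occurring from $\pi$ on, then (Q2) gives
$$\rho(\sigma')\le\tau_\pi(v).\tag{3.7}$$
Otherwise, let $\pi'\ge\pi$ be the first position with $v\notin Z_{i(\pi')}$. By (Q1), (Q2) and (2.1),
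$$\rho(\tau_{\pi'})\le\tau_\pi(v)-\psi(d(v)).\tag{3.8}$$

The hypothesis on nets makes the set of types $\tau_\pi$ totally bounded in the supremum norm on the ball of radius $2M$. By (2.1), the center depends uniformly continuously on the type in this norm. Hence the closure $K$ of the set of centers $c(\tau_\pi)$ is compact.

Fix $\varepsilon>0$ and put $e(v)=\min\{\varepsilon,\psi(d(v))/2\}$. Each $v\in K$ has a neighborhood on which every type oscillates by at most $e(v)$. Cover $K$ by the neighborhoods of finitely many points $v_l$, and put $e=\min_le(v_l)>0$.

For each $\pi$, some $v_l$ satisfies $\tau_\pi(v_l)\le\rho(\tau_\pi)+e(v_l)$. By (3.7) and (3.8), either $\rho(\sigma')\le\rho(\tau_\pi)+\varepsilon$, or some position $\pi'$ has $\rho(\tau_{\pi'})\le\rho(\tau_\pi)-e$. Since $\rho\ge0$, the second alternative can be repeated only finitely often. Thus $\rho(\sigma')\le\rho(\tau_\pi)+\varepsilon$, which proves the first assertion.

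Finally, suppose that all indices occur and $c(\sigma)\notin S$. Apply (3.8) at the first position with $v=c(\sigma)$. It gives $\rho(\sigma')\le\rho(\tau_{\pi'})<\rho(\sigma)$. □

We now pass to the time scale of the steps. Fix a division into sweeps with $\Lambda_k\to0$, and put
$$D_k=\sum_{n\in B_k}d_n,\qquad t_n=\sum_{l<n}\lambda_l,\qquad X(t)=x_n\quad(t_n\le t<t_{n+1}).$$
Let $l_\nu\to\infty$ be any sequence of integers, and put $s_\nu=t_{l_\nu}$.

By (3.3), Helly's selection theorem and the separability of $S$, we may pass to a subsequence such that
$$W(t,v)=\lim_\nu\|X(s_\nu+t)-v\|^2$$
exists for all $t\in\mathbb R$ and $v\in S$. The function $\sqrt{W(t,v)}-Mt$ is nonincreasing in $t$ and $1$-Lipschitz in $v$. So the set $\mathcal C$ of times at which all the functions $W(\cdot,v)$ are continuous has countable complement. Comparing with slightly earlier and later times in (3.3), we obtain
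$$\|x_{a_\nu}-v\|^2\to W(t,v)\quad\text{if }t_{a_\nu}-s_\nu\to t\text{ and }W(\cdot,v)\text{ is continuous at }t.\tag{3.9}$$

Let $\mu_\nu$ be the measure on $\mathbb R\times\mathcal T^3\times[0,\infty]$ which, for each $k$ and each $n\in B_k$ with $\lambda_n>0$, puts mass $\lambda_n$ at
$$\big(t_n-s_\nu,\ \tau_{x_{n+1}},\ \tau_{x_{n_k}},\ \tau_{x_{n_{k+1}}},\ D_k/\Lambda_k\big).\tag{3.10}$$
Along a further subsequence, $\mu_\nu$ converges vaguely to a measure $\mu$, which we call a *limit measure*. Denote the coordinates by $(t,\tau,\sigma,\sigma',\xi)$. By C1), the first marginal of $\mu$ is Lebesgue measure. By (3.4), the integrals $\int_{|t|<L}\xi\,d\mu_\nu$ are bounded for each $L$. Hence $\xi<\infty$ almost everywhere.

Call a point *regular* if it lies in the support of $\mu$, with $t\in\mathcal C$ and $\xi<\infty$. Almost every point is regular. Along a subsequence, a regular point is a limit of atoms (3.10) with $n=n(\nu)$ and $k=k(\nu)$. By $\Lambda_k\to0$, (3.4) and (3.9), the intervals $[n_k,n_{k+2}]$ are quiet. The types $\tau,\sigma,\sigma'$ belong to the positions $n+1,n_k,n_{k+1}$, and (3.9) gives:

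(Q3) Every position in these intervals satisfies $\tau_\pi=W(t,\cdot)$ on $S$.

**Lemma 3.2.** *Suppose that $c(\tau)\in S$ almost everywhere for every limit measure. Then $x_n\to x^*$.*

*Proof.* Sum (3.5) and pass to the limit, using (3.9) and Lemma 2.3 c). For $v\in S$ and $a<b$ in $\mathcal C$, this gives
$$W(b,v)-W(a,v)\le-\gamma\int_a^bW(t,v)\,dt+\int_{a\le t\le b}\tau'(v)Fv\,d\mu.\tag{3.11}$$

Put $w(t)=\inf_{v\in S}W(t,v)$. This function is bounded, and $w(t)-Ct$ is nonincreasing for some $C$. Call a regular point *good* if $c(\tau)\in S$. At good points, $\rho(\tau)=w(t)$ by (Q3).

Almost every $a\in\mathbb R$ is both the time of a good point and a point of differentiability of $w$. Fix such an $a$, and let $v$ be the corresponding center, so that $W(a,v)=w(a)$. For good points with $t\downarrow a$,
$$\tau(v)-\rho(\tau)=W(t,v)-w(t)\to0.$$
By (2.1), $c(\tau)\to v$ uniformly over these points. Since $\tau'(c(\tau))=0$, Lemma 2.3 c) shows that $\tau'(v)Fv\to0$ uniformly. Thus (3.11) yields
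$$w(b)-w(a)\le W(b,v)-W(a,v)\le(-\gamma w(a)+o(1))(b-a)\qquad(b\downarrow a,\ b\in\mathcal C).$$
Hence $w'\le-\gamma w$ almost everywhere. The singular part of $w$ is nonincreasing, so $e^{\gamma t}w(t)$ is nonincreasing on $\mathbb R$. It tends to zero as $t\to-\infty$, and therefore $w=0$.

It follows that $\tau=\|c(\tau)-\cdot\|^2$ at every good point. By (1.1),
$$\tau'(x^*)Fx^*=2\langle Fx^*,j(x^*-c(\tau))\rangle\le0.$$
Now (3.11) gives the same differential inequality for $W(\cdot,x^*)$, so this function vanishes as well. By (3.9), $x_{l_\nu}\to x^*$. Thus every subsequence of $\{x_n\}$ has a further subsequence converging to $x^*$. □

### 3.2. An exact criterion in three cases

**Theorem 3.1.** *Assume C1) and C2), and suppose that there is a division into sweeps with $\Lambda_k\to0$. Then Algorithm 3.1 converges strongly to $x^*$ in each of the following cases:*

i) $N=2$;

ii) *$E$ is finite-dimensional;*

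iii) *all the $A_i$ are linear.*

*Conversely, if there is no such division, then on every $E$ there are linear $A_i$ and a mapping $F$ satisfying the standing assumptions for which $x_n\not\to x^*$.*

*Proof.* By Lemma 3.2, it suffices to show that $c(\tau)\in S$ at every regular point. We work in the quiet intervals $[n+1,n_{k+2}]$. They contain all indices, and their first position has type $\tau$.

**Case i).** Let $\pi$ be the first position with $i(\pi+1)\ne i(\pi)$. Since $\tau_{\pi+1}=\tau_\pi$, (Q1) gives $v=c(\tau_\pi)\in S$. Only one index is used up to $\pi$, and $c(\tau)$ is a zero of that operator. By (Q3) and (Q2),
$$\tau(v)=\tau_\pi(v)\le\tau_\pi(c(\tau))\le\tau(c(\tau)).$$
Hence $c(\tau)=v\in S$.

**Case ii).** Every type has the form $\tau_x$, so $\rho=0$ on $\mathcal T$. Bounded sets are totally bounded, and Lemma 3.1 applies.

**Case iii).** Let $v$ minimize $\tau$ on the closed subspace $S$, and define $h_\pi\in E$ by $j(h_\pi)=\tau_\pi'(v)$. For $i=i(\pi)$, the function $\tau_\pi\circ R_i-\tau_\pi$ has a maximum at $v$ by (Q1). Differentiating gives $\langle R_ih_\pi,j(h_\pi)\rangle=\|h_\pi\|^2$. By strict convexity, $h_\pi\in Z_{i(\pi)}$.

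We claim that $h_\pi=h_{\pi'}$ for $\pi\le\pi'$. We use induction on the size of the set $\mathcal I$ of indices occurring in $[\pi,\pi')$, the empty case being trivial. Put $Z=\bigcap_{i\in\mathcal I}Z_i$.

By induction, $h$ is constant from $\pi$ up to and including the first position at which all of $\mathcal I$ has occurred. So $h_\pi\in Z$. Reading backward from $\pi'$, and using that consecutive positions have the same type, we likewise get $h_{\pi'}\in Z$.

On the subspace $Z$ we have $\tau_{\pi'}\le\tau_\pi$ by (Q2), with equality at $v$ by (Q3). Hence $j(h_\pi)$ and $j(h_{\pi'})$ agree on $Z$, and
$$\langle h_\pi-h_{\pi'},j(h_\pi)-j(h_{\pi'})\rangle=0.$$
This proves the claim. The common value $h$ lies in $S$, so $\|h\|^2=\tau'(v)h=0$. Therefore $c(\tau)=v\in S$.

**The converse.** Choose successive sweeps as short as possible. Each of them, with its last step removed, omits an index. Either this process stops, or the weights do not tend to zero. In both cases C1) provides $\varepsilon>0$ and an index, say $1$, that is omitted on arbitrarily late intervals of weight at least $\varepsilon$.

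Take $A_1=I$, $A_i=0$ for $i>1$, and $Fx=x-u$ with $u\ne0$. Then $x^*=0$. On each of these intervals, $\|x_n-u\|$ is multiplied by at most $e^{-\varepsilon}$. Hence $x_n\not\to0$. □

### 3.3. Arbitrary finite families

**Theorem 3.2.** *Assume C1) and C2). Suppose that there is a division into sweeps with $\Lambda_k\to0$ that satisfies one of the following conditions:*

i) *$\Lambda_k=o\big(m_k\,\omega_E(\varepsilon/m_k)\big)$ for every $\varepsilon\in(0,1]$;*

ii) *$\Lambda_k=O\big(m_k\,\omega_E(1/m_k)\big)$ and $\sum|\Lambda_{k+1}-\Lambda_k|<\infty$.*

*Then Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Consider the polygon $x_{n_k},y_{n_k},x_{n_k+1},\dots,x_{n_{k+1}}$ and the polygon in $E^*$ formed by the images of these vertices under $x\mapsto j(x-x^*)$. Each has $2m_k$ sides. Fix $\varepsilon\in(0,1]$. Choose the first polygon and $\delta=\delta_E$, or the second and $\delta=\delta_{E^*}$, so that $\delta(\varepsilon/m_k)=\omega_E(\varepsilon/m_k)$.

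Apply Lemma 2.2, with $L=2M$, to the endpoints of each side of the first polygon, translated by $-x^*$ and ordered by norm. We can take $e=d_n/\alpha$ for $[x_n,y_n]$, by (3.6), and $e=M\lambda_n$ for $[y_n,x_{n+1}]$. If $\ell$ runs over the side lengths of the chosen polygon divided by $2M$, we obtain
$$\sum\delta(\ell)\le C(D_k+\Lambda_k).$$
Since $\delta(s)/s$ is nondecreasing, $\ell\le s+s\,\delta(\ell)/\delta(s)$ for $s=\varepsilon/m_k$. So the chosen polygon has length at most
$$2M\varepsilon\left(2+C\,\frac{D_k+\Lambda_k}{m_k\,\omega_E(\varepsilon/m_k)}\right).\tag{3.12}$$

Take a regular point of a limit measure. Along its approximating sweeps, $D_k/\Lambda_k\to\xi<\infty$.

**Case i).** For every $\varepsilon$, (3.12) is eventually at most $6M\varepsilon$. Since $j^{-1}$ is uniformly continuous on bounded sets, the diameters of the first polygons tend to zero. All positions in the sweep therefore have type $\tau$, and (Q1) gives $c(\tau)\in S$.

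**Case ii).** For $\varepsilon=1$, (3.12) is bounded. The vertices of a polygon of length $L$ have an $s$-net with at most $1+L/s$ points. Together with the uniform continuity of $j^{-1}$, this shows that Lemma 3.1 applies to $[n_k,n_{k+1}]$. Thus $\rho(\sigma')\le\rho(\sigma)$ almost everywhere.

For a continuous function $f$ on $\mathcal T$, summation by parts gives
$$\Big|\sum_{k=a}^b\Lambda_k\big(f(\tau_{x_{n_{k+1}}})-f(\tau_{x_{n_k}})\big)\Big|\le\|f\|_\infty\Big(\Lambda_a+\Lambda_b+\sum_{k\ge a}|\Lambda_{k+1}-\Lambda_k|\Big).$$
The right side tends to zero as $a\to\infty$. The two sweeps cut by the ends of a time window also have vanishing weight. Hence $\sigma$ and $\sigma'$ have the same distribution under the restriction of $\mu$ to any window $|t|\le L$.

Since $\rho$ is a bounded Borel function, it follows that $\rho(\sigma')=\rho(\sigma)$ almost everywhere. At regular points where this holds, Lemma 3.1 gives $c(\sigma)\in S$ and, with (Q3),
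$$\rho(\sigma')\le\rho(\tau)\le\tau(c(\sigma))=\rho(\sigma).$$
Thus $c(\tau)=c(\sigma)\in S$ almost everywhere.

In both cases Lemma 3.2 completes the proof. □

**Corollary 3.1.** *Assume C1) and C2), with $\{\lambda_n\}$ nonincreasing. Suppose that the order has gaps at most $g_n$, where $\{g_n\}$ is nondecreasing and*
$$\lambda_n=O\big(\omega_E(1/g_n)\big).$$
*Then $x_n\to x^*$. In Hilbert spaces and in $L_p$, $1<p<\infty$, the condition reads $g_n=O(\lambda_n^{-1/2})$.*

*Proof.* Define sweeps by $m_k=g_{n_k}$. Then $\Lambda_k\le m_k\lambda_{n_k}=O(m_k\omega_E(1/m_k))$. Since $\omega_E(s)\le s^2/4$, we have $\lambda_{n_k}\le Cm_k^{-2}$, and so $\Lambda_k\le(C\lambda_{n_k})^{1/2}\to0$. Moreover,
$$\Lambda_{k+1}-\Lambda_k\le(m_{k+1}-m_k)\lambda_{n_{k+1}}\le C\big(m_k^{-1}-m_{k+1}^{-1}\big).$$
The nonnegative sequence $\{\Lambda_k\}$ thus has finite positive variation, and hence finite variation. Apply Theorem 3.2 ii). □

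**Remark 3.1.** Condition i) of Theorem 3.2 holds whenever $\{m_k\}$ is bounded. Taking the cyclic order, with $\lambda_n=0$ unless $N$ divides $n$, recovers Theorem 1.1. In $L_p$ with $p>2$, the modulus $\delta_E$ alone would allow only gaps $O(\lambda_n^{-1/p})$. The dual polygon is what gives the exponent $1/2$.

## 4. APPLICATIONS

We first consider common fixed points.

**Theorem 4.1.** *Let $E$ and $F$ be as in Theorem 1.1. Let $R_1,\dots,R_N:E\to E$ be nonexpansive, with nonempty common fixed point set $S$. Assume C1), and let*
$$y_n=(1-\beta_n)x_n+\beta_nR_{i_n}x_n,\qquad x_{n+1}=(I-\lambda_nF)y_n,$$
*where $0<\alpha\le\beta_n\le1-\alpha$. Then the convergence assertions of Theorems 3.1 and 3.2 and Corollary 3.1 hold, with linearity referring to the $R_i$.*

*Proof.* Put $Z_i=\operatorname{Fix}R_i$. The proofs above use the iteration only through (3.2)–(3.6) and $\|x_{n+1}-y_n\|\le M\lambda_n$. All of these except (3.6) are immediate. For (3.6), observe that
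$$(1-\beta_n)\langle x_n-y_n,j(y_n-x^*)\rangle=\beta_n\langle y_n-R_{i_n}x_n,j(y_n-x^*)\rangle\ge-\beta_nd_n\|y_n-x^*\|.\qquad\square$$

The next result extends the best approximation method of [2] to unbounded gaps.

**Corollary 4.1.** *Let $C_1,\dots,C_N$ be closed convex subsets of a Hilbert space with $C=\bigcap_iC_i\ne\emptyset$, and let*
$$x_{n+1}=\tfrac1nu+\big(1-\tfrac1n\big)P_{C_{i_n}}x_n.$$
*If the gaps are $O(\sqrt n)$, then $x_n\to P_Cu$. If $N=2$, gaps $o(n)$ suffice.*

*Proof.* Let $A_i$ be the normal cone of $C_i$, and take $\beta_n=1$ and $Fx=x-u$. The first assertion is Corollary 3.1. For the second, sweeps of length $m_k=g_{n_k}$ have $\Lambda_k\le g_{n_k}/n_k\to0$, so Theorem 3.1 applies. □

## 5. A COUNTEREXAMPLE

In this section $H$ is an infinite-dimensional Hilbert space, where $m$-accretive means maximal monotone. The letter $j$ now denotes an integer, and the notation for sweeps is no longer used.

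**Theorem 5.1.** *Let $N\ge3$ and $\beta\in(0,1]$. Let $\{\lambda_n\}\subset(0,1]$ decrease to zero, with $n\lambda_n\ge c_0$ and $\lambda_{2n}\ge c_0\lambda_n$ for some $c_0>0$. Let $g_n\ge N$ be nondecreasing integers such that*
$$\sup_n\lambda_ng_n^2=\infty.$$
*Then there are maximal monotone operators $A_1,\dots,A_N$ on $H$ with a common zero, a vector $u$, and an order with gaps at most $g_n$ with the following property. For $r_n=1$, $\beta_n=\beta$ and $Fx=x-u$, Algorithm 3.1 does not converge in norm from any starting point.*

We build closed curves on the unit sphere that three operators can follow with very little loss of norm. The curves stay positively correlated with $u$, while the common zeros will be orthogonal to $u$. The indices $1,2,3$ are read modulo $3$ and called *colors*.

**Lemma 5.1.** *A separable Hilbert space $H_0$ contains vectors $w_0=0,w_1,w_2,\dots$ of norm less than $1$ such that:*

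(W1) *$\langle w_{l+1}-w_l,w_j\rangle\ge0$ whenever $j\ge l$;*

(W2) *$\langle w_{l+1}-w_l,w_j\rangle\ge0$ whenever $j\equiv l$ or $j\equiv l+1\pmod3$;*

(W3) *each $w_j$ is orthogonal to all but finitely many $w_l$;*

(W4) *for each $j\ge1$ there is $w_j^*\in H_0$ with $\langle w_j^*,w_j\rangle=1$ and $\langle w_j^*,w_l\rangle=0$ for $l\ne j$.*

*Proof.* Let the vectors $e_k,f_k,f_k'$ $(k\ge1)$ together form an orthonormal basis. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs, and list all the division points in order as $u_1,u_2,\dots$. The angles $\theta_P$ between $u_P$ and $u_{P+1}$ are square summable. Put
$$v_0=0,\qquad v_P=u_P\prod_{1\le Q<P}\cos^{-2}\theta_Q.$$
This sequence is bounded, and each $v_P$ is orthogonal to all but finitely many others. Moreover,
$$\langle v_{P+1}-v_P,v_Q\rangle\ge0\qquad(Q\ge P),\tag{5.1}$$
with strict inequality if $1\le Q\le P+2$. For $Q=P\ge1$, this follows from the choice of the norms. For $Q>P\ge1$, it follows from $\langle u_{P+1},u_Q\rangle\ge\langle u_P,u_Q\rangle\ge0$ and $\|v_{P+1}\|>\|v_P\|$. The case $P=0$ is clear.

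We choose inductively integers $L_0=0<L_1=1<L_2<\cdots$. Let $\gamma_l$, $L_P\le l\le L_{P+1}$, be equally spaced points from $v_P$ to $v_{P+1}$. For $P\ge1$ and $L_P\le l<L_{P+1}$, we put
$$w_l=\gamma_l+q_l+\varepsilon_l(f_l+f_l'),\qquad\varepsilon_l=(L_{P+1}-L_P)^{-1}.$$
Here the corrections $q_l\in\operatorname{span}\{f_j:j<L_P\}$ remain to be chosen, with $q_{L_P}=0$. Property (W4) will hold with $w_j^*=f_j'/\varepsilon_j$.

**The construction at stage $P$.** Put $J=L_P-1$, so that $w_0,\dots,w_J$ are known. The map $q\mapsto(\langle q,w_j\rangle)_{j=1}^J$ is triangular and invertible on $\operatorname{span}\{f_1,\dots,f_J\}$. Hence we can choose $q_l$ by prescribing the vector
$$a(l)=(\langle w_l,w_j\rangle)_{j=0}^J=(\langle\gamma_l,\gamma_j\rangle+\langle q_l,w_j\rangle)_{j=0}^J,$$
whose zeroth coordinate is zero.

Let the stage consist of $R$ groups of $6(J+1)$ steps each, where $R$ is large. At the ends of each group take $q_l=0$. There $a(l)$ is nondecreasing in $j$, by (5.1).

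Within a group, pass from the initial vector $a$ to the final vector $b$ one coordinate at a time. First replace $a_j$ by $\min\{a_j,b_j\}$ for $j=1,\dots,J$. Then replace it by $b_j$ for $j=J,\dots,1$. All intermediate vectors are nondecreasing. Allot three consecutive steps to each replacement, and change coordinate $j$ at the step $l\to l+1$ for which $j\equiv l+2\pmod3$.

The prescribed values differ from $\langle\gamma_l,\gamma_j\rangle$ by $O(1/R)$. Thus $\|q_l\|+\varepsilon_l=O(1/R)$, with constants depending only on the earlier stages.

**Verification.** Put $G=\langle w_{l+1}-w_l,w_j\rangle$. There are four cases at stage $P$.

- If $L_P\le l<L_{P+1}$ and $j\le J$, then $G=0$ unless $j\equiv l+2$.
- If $L_P\le l<L_{P+1}$ and $L_P\le j\le L_{P+1}$, then (5.1) gives $G\ge c/R-O(R^{-2})$ with $c>0$. The number $\varepsilon_{L_{P+1}}$, chosen at the next stage, contributes only when $j=l+1=L_{P+1}$, and its contribution is positive.
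- If $l<J$ and $L_P<j\le L_{P+1}$, then $G\ge0$ because $a(j)$ is nondecreasing.
- If $l=J$ and $L_P<j\le L_{P+1}$, then $G=\langle\gamma_{J+1}-\gamma_J,\gamma_j\rangle+O(1/R)$. By (5.1), the first term has a positive lower bound independent of $R$.

Choose $R$ so large that $G\ge0$ in the second and fourth cases and $\|q_l\|\le1$ throughout the stage. Over all stages, these cases cover every pair $(l,j)$ except the trivial pairs $(0,0)$ and $(0,1)$. This proves (W1) and (W2).

For fixed $j$ and large $P$, $\gamma_j$ is orthogonal to $v_P$ and $v_{P+1}$. Then coordinate $j$ of $a(l)$ is zero throughout stage $P$, which proves (W3). The sequence $\{w_l\}$ is bounded, so a rescaling finishes the proof. □

**Lemma 5.2.** *There are $u\ne0$ and closed curves $Y_k:[0,P_k]\to H$ on the unit sphere, with $P_k$ an even integer, having the following structure. On each interval between consecutive integers, $Y_k$ is smooth, a fixed set of colors is active, and $Y_k'$ is a sum of continuous functions $V_{k,i}$ over the active colors. Each color is active somewhere on each curve. Call $(Y_k(s),V_{k,i}(s))$ a pair of color $i$ and level $k$. Then:*

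(L1) *Pairs $(Y,V)$ and $(\tilde Y,\tilde V)$ of the same color and level satisfy $\langle V,Y\rangle=0$ and $\langle V,\tilde Y\rangle+\langle\tilde V,Y\rangle\ge0$.*

(L2) *If they have the same color and the first has smaller level, then $\langle V,\tilde Y\rangle\ge0$.*

(L3) *$Y_k(0)\rightharpoonup0$, $Y_k(1)\rightharpoonup u$, and $\langle u,Y_k\rangle\ge0$ everywhere. On $[1,1+P_k/2]$, just one color is active and $\langle u,Y_k\rangle\ge\|u\|^2$.*

*Proof.* Take mutually orthogonal separable infinite-dimensional closed subspaces $H_0,H_1,\dots$ of $H$. Let $w_j\in H_0$ be as in Lemma 5.1, and put $u=w_1$. By (W3), there are positive multiples $K_1<K_2<\cdots$ of $3$ such that the vectors $w_{K_k}$ are mutually orthogonal.

Fix $k$, write $K=K_k$, and choose orthonormal $\zeta_0,\dots,\zeta_K\in H_k$. The curve will pass through the points
$$p_l=w_l+\sqrt{1-\|w_l\|^2}\,\zeta_l\qquad(0\le l\le K)$$
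and then return to $p_0=\zeta_0$.

**The outward arcs.** For $0\le l<K$, let $d$ be the unit vector in the direction $w_{l+1}-w_l$. By (W1), we can write
$$w_l=b+\varrho\sin\theta_0\,d,\qquad w_{l+1}=b+\varrho\sin\theta_1\,d,$$
where $b\perp d$, $\varrho^2=1-\|b\|^2$ and $0\le\theta_0<\theta_1<\pi/2$. For $s\in[0,1]$, put $\theta_s=(1-s)\theta_0+s\theta_1$ and
$$Y(s)=b+\varrho\sin\theta_s\,d+\varrho\cos\theta_s\Big(\cos\frac{\pi s}2\,\zeta_l+\sin\frac{\pi s}2\,\zeta_{l+1}\Big).$$
This arc joins $p_l$ to $p_{l+1}$ on the unit sphere. Only color $l$ is active on it, with $V=Y'$. We have
$$\langle Y(s),Y(t)\rangle=\|b\|^2+\varrho^2\sin\theta_s\sin\theta_t+\varrho^2\cos\theta_s\cos\theta_t\cos\frac{\pi(s-t)}2.$$
Differentiation gives
$$\langle Y'(s),Y(t)\rangle+\langle Y(s),Y'(t)\rangle=\varrho^2(\theta_1-\theta_0)\sin(\theta_s+\theta_t)\Big(1-\cos\frac{\pi(s-t)}2\Big)\ge0,\tag{5.2}$$
$$\langle Y'(s),p_{l+1}\rangle\ge\varrho^2(\theta_1-\theta_0)\sin(\theta_1-\theta_s)\ge0.\tag{5.3}$$

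The $H_0$-component of $Y$ lies on $[w_l,w_{l+1}]$, and that of $Y'$ is a positive multiple of $w_{l+1}-w_l$. Distinct outward arcs of the same color, at any levels, have orthogonal components outside $H_0$. By (W2), pairs on two such arcs satisfy $\langle V,\tilde Y\rangle\ge0$.

**The return arc.** Let $\varphi\ge0$ be smooth, supported in $(0,1)$, and of norm one in $L_2(\mathbb R)$. Put $\varphi_s=\varphi(\cdot-s)$ and $\chi(s)=\langle\varphi_s,\varphi_0\rangle$. The function $\chi$ is smooth, even and nonnegative, and it vanishes for $|s|\ge1$.

Choose a linear isometry $U:L_2(\mathbb R)\to H$ with $U\varphi_0=p_K$ and $U\varphi_2=p_0$ that maps $\{\varphi_0,\varphi_2\}^\perp$ into $H_k\cap\{\zeta_0,\dots,\zeta_K\}^\perp$. The return arc is $Z(s)=U\varphi_s$, $0\le s\le2$. Its component in $H_0\oplus\operatorname{span}\{\zeta_l\}$ is
$$\chi(s)p_K+\chi(s-2)p_0.\tag{5.4}$$
Define
$$V_i(s)=\chi'(s)\sum_{j\ge1,\ j+1\equiv i}\langle w_j,w_K\rangle w_j^*\quad(i=2,3),\qquad V_1=Z'-V_2-V_3.$$
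The sums are finite by (W3). Color $1$ is active on $[0,2]$, and colors $2$ and $3$ on $[0,1]$. For all three colors,
$$\langle V_i(s),w_j\rangle=\begin{cases}\chi'(s)\langle w_j,w_K\rangle,&j+1\equiv i,\\0,&\text{otherwise}.\end{cases}\tag{5.5}$$

Since $3$ divides $K$, the vectors $V_2$ and $V_3$ are orthogonal to $w_K$, and hence to the whole return arc. Also $\langle Z(s),Z(t)\rangle=\chi(s-t)$. So (L1) holds with equality for two pairs on the return arc.

Now let $(Y,V)$ lie on outward arc $l$ of the same level, and let $(Z(s),V_i(s))$ have the same color $i\equiv l$. If $i=1$, then this outward arc involves neither $\zeta_0$ nor $\zeta_K$. If $i\ne1$, then $V_i(s)\in H_0$ and $s\le1$. In both cases (5.4) and (5.5) give
$$\langle V_i(s),Y\rangle=0,\qquad\langle V,Z(s)\rangle=\chi(s)\langle V,p_K\rangle\ge0.$$
The last inequality follows from (W1) if $l<K-1$, and from (5.3) if $l=K-1$. Together with (5.2), this proves (L1).

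For (L2), only $H_0$-components matter. At a higher level, these lie on a segment $[w_l,w_{l+1}]$ of the given color, or are nonnegative multiples of some $w_{K'}$ with $K'>K$. For outward velocities, use (W2) and (W1). For return velocities, use (5.5) and $w_{K'}\perp w_K$.

Between distinct arcs, each term in (L1) was shown to be nonnegative. We may therefore slow down arc $1$ by the constant factor $K+1$. The total duration becomes $P_k=2K+2$, and arc $1$ occupies $[1,1+P_k/2]$.

By (W1), $\langle w_1,w_j\rangle\ge0$ for all $j$ and $\langle w_1,w_2\rangle\ge\|w_1\|^2$. This gives the inequalities in (L3). The weak limits follow from the orthogonality of the $H_k$. □

*Proof of Theorem 5.1.*

**Step 1: polygons.** Discretize $Y_k$ with mesh $1/m_k$, where $m_k$ is an integer. At a mesh point $s$, make one step $V_{k,i}(s)/m_k$ for each active color. Adjust the last of these steps so that it ends at $Y_k(s+1/m_k)$. This gives a closed polygon.

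Each step $z\to z+h$ is associated with a pair $(Y,V)$ of its color such that
$$\|z-Y\|\le C_k/m_k,\qquad\|h\|\le C_k/m_k,\qquad\|h-V/m_k\|\le C_k/m_k^2.\tag{5.6}$$
Here $C_k\ge1$ depends only on the $k$th curve and its velocities. We require
$$m_k\ge C_km_{k-1}^2,\qquad m_0=N.\tag{5.7}$$

Append one step with $h=0$ for each index $4,\dots,N$, and call the result a *lap*. A lap uses all indices and has $\ell_k\le4P_km_k$ steps. By (L3), at least one eighth of its steps end at a vertex $z$ with $\langle u,z\rangle\ge\|u\|^2$. As $k\to\infty$, we have $\|z\|\to1$ and $\langle u,z\rangle\ge-o(1)$ uniformly over its vertices.

**Step 2: operators.** Consider steps $(z,h)$ and $(\tilde z,\tilde h)$ of the same color, at levels $k\le k'$. In the next estimates, $O_k$ has a constant depending only on $C_k$.

By (L1) and (5.6), $\langle h,z\rangle=O_k(m_k^{-2})$. Also,
$$\langle h,\tilde z\rangle+\langle\tilde h,z\rangle\ge-O_k(m_k^{-2}).$$
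For $k=k'$ this follows from (L1). For $k<k'$ it follows from (L2), because $\|\tilde h\|$ and $\|\tilde z-\tilde Y\|$ are at most $m_k^{-2}$ by (5.7).

Put $z^+=z+2h/\beta$. Expanding the squares, we obtain
$$\|z^+-\tilde z^+\|^2\le\|z-\tilde z\|^2+\epsilon_k+\epsilon_{k'},\qquad\|z^+\|^2\le\|z\|^2+\epsilon_k.\tag{5.8}$$
Here $\epsilon_k=C_k'/m_k^2$, and $C_k'>0$ depends only on $C_k$ and $\beta$.

Fix a color $i$, and assign to each of its steps a different vector $e$ of an orthonormal basis of $\ell_2$. By (5.8), the assignments
$$(0,0)\mapsto0,\qquad(z,\sqrt{\epsilon_k}\,e)\mapsto z^+$$
define a nonexpansive map from a subset of $H\oplus\ell_2$ to $H$. By the Kirszbraun–Valentine theorem, it has a nonexpansive extension to the whole space. Its restriction $Q_i$ to $H$ satisfies
$$Q_i0=0,\qquad\|Q_ix-z^+\|^2\le\|x-z\|^2+\epsilon_k.$$
By Minty's theorem, $(I+Q_i)/2=J_1^{A_i}$ for a maximal monotone operator $A_i$. See [3] for both theorems.

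Put $A_i=0$ for $i>3$, and let $T_i=(1-\beta)I+\beta J_1^{A_i}$. The origin is a common zero. Since $z+h=(1-\beta/2)z+(\beta/2)z^+$, convexity gives
$$\|T_ix-(z+h)\|^2\le\|x-z\|^2+\epsilon_k\qquad(x\in H)\tag{5.9}$$
for every step of index $i$ in a lap of level $k$. For $i>3$ this is trivial.

**Step 3: the order.** We now fix the $m_k$. Inductively choose $n_k\ge2n_{k-1}$ and put
$$m_k=\big\lceil(kC_k'/\lambda_{n_k})^{1/2}\big\rceil.$$
For fixed $k$, we have $\ell_k=O(\lambda_{n_k}^{-1/2})=O(\sqrt{n_k})$ as $n_k\to\infty$. Since $\limsup\lambda_ng_n^2=\infty$, we can choose $n_k$ so that (5.7) holds and
$$\epsilon_k\le\lambda_{n_k}/k,\qquad\ell_k\lambda_{n_k}\le1,\qquad2\ell_k+N\le\min\{g_{n_k},n_k/2\}.\tag{5.10}$$

Starting at time $n_k+N$, follow the indices of as many complete laps of level $k$ as fit before time $2n_k$. Call this the $k$th *run*. Outside the runs, use the cyclic order.

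If the $N$ times starting at $n$ avoid all runs, they contain every index. Otherwise $n_k<n<2n_k$ for some $k$, and the next $2\ell_k+N\le g_n$ times contain a complete lap or a complete cycle. So the gaps are at most $g_n$.

The $k$th run has at least $n_k/2$ steps, and $c_0\lambda_{n_k}\le\lambda_n\le\lambda_{n_k}$ throughout it. The sum $\Theta_k$ of its $\lambda_n$ is therefore at least $c_0^2/2$.

**Step 4: divergence.** Suppose that $x_n\to x$. Then $y_n\to x$, and $T_ix=x$ for every $i$.

Apply (5.9) to $x$ around the closed polygon of level $k$. It shows that $\|x-z\|^2$ varies by at most $\ell_k\epsilon_k\le1/k$ over the vertices. Since $\|z\|\to1$ and $Y_k(0)\rightharpoonup0$, we get $\langle x,z\rangle\to0$ uniformly over the vertices. Taking $z=Y_k(1)$ gives $\langle x,u\rangle=0$. Consequently,
$$\langle u-x,x-z\rangle\le-\langle u,z\rangle+o(1).\tag{5.11}$$

During the $k$th run, let $z_n$ be the current vertex of the polygon. Since $x_{n+1}=y_n+\lambda_n(u-y_n)$, inequalities (5.9)–(5.11) give, uniformly over the run,
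$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2&\le\|x_n-z_n\|^2+\epsilon_k+2\lambda_n\langle u-y_n,y_n-z_{n+1}\rangle+O(\lambda_n^2)\\&\le\|x_n-z_n\|^2-2\lambda_n\langle u,z_{n+1}\rangle+o(\lambda_n).\end{aligned}$$

The steps with $\langle u,z_{n+1}\rangle\ge\|u\|^2$ carry weight at least $c_0\Theta_k/8$. The run begins and ends at the vertex $Y_k(0)$, say at times $a_k$ and $b_k$. Summing over the run yields
$$\|x_{b_k}-Y_k(0)\|^2-\|x_{a_k}-Y_k(0)\|^2\le\Big(-\frac{c_0}4\|u\|^2+o(1)\Big)\Theta_k.$$
The left side tends to zero, while $\Theta_k\ge c_0^2/2$. This is a contradiction. □

Combining Theorem 5.1 with Corollary 3.1 gives the exact threshold.

**Corollary 5.1.** *Let $H$ be an infinite-dimensional Hilbert space, $N\ge3$, and $\lambda_n=n^{-a}$ with $0<a\le1$. Let $g_n\ge N$ be nondecreasing integers. The following are equivalent.*

i) *Algorithm 3.1 converges strongly for all data satisfying the standing assumptions of Section 3 and all orders with gaps at most $g_n$.*

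ii) $g_n=O(n^{a/2})$.

**Remark 5.1.** By Theorem 3.1, gaps $o(n^a)$ suffice for these steps if $N=2$, if the operators are linear, or if the dimension is finite. So the square-root threshold needs three operators, nonlinearity and infinite dimension together. The operators in Theorem 5.1 are general maximal monotone operators. We do not know whether the bound $O(\sqrt n)$ in Corollary 4.1 is also optimal for projections.

## REFERENCES

[1] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[2] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150–159.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] R.E. Bruck, Random products of contractions in metric and Banach spaces, J. Math. Anal. Appl. 88 (1982), 319–332.

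[5] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255–283.

[6] L.-C. Ceng, Q.H. Ansari, J.-C. Yao, Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces, Numer. Funct. Anal. Optim. 29 (2008), 987–1033.

[7] J. Dye, M.A. Khamsi, S. Reich, Random products of contractions in Banach spaces, Trans. Amer. Math. Soc. 325 (1991), 87–99.

[8] J. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199–207.

[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[10] S.A. Hirstoaga, Iterative selection methods for common fixed point problems, J. Math. Anal. Appl. 324 (2006), 1020–1035.

[11] H. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

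[12] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

[13] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, 1979.

[14] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[15] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, SIAM J. Optim. 2 (1992), 425–434.

[16] T.M. Tuyen, N.M. Trang, Two new algorithms for finding a common zero of accretive operators in Banach spaces, J. Nonlinear Var. Anal. 3 (2019), 87–106.

[17] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[18] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 473–504.
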